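# The Price of Sampling in Barrier Control Is Θ(log log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier control keeps the workers of a distributed learning job close together in their iteration counts. Probabilistic Synchronous Parallel (PSP) proposed to do this with a few random samples in place of global state. We determine what the replacement costs.

For every $p\ge1$ we give a barrier that samples at most $p+1$ peers per step in expectation and, for arbitrary computation times, keeps the probability of a lag of $x$ steps at $O(x^{-p})$. On every input with $n$ workers, its expected running time is within a factor $O(\log\log n)$ of the best schedule with a comparable lag profile, even one chosen centrally with knowledge of the future. No barrier function that controls lag with a constant sample can improve this order. The classical barriers and their published sampled versions lose a polynomial factor.

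For i.i.d. computation times we find the optimal time per step up to a constant, for every distribution, and show that the same barrier attains it. In particular, given a finite third moment, three samples per step yield the convex SGD guarantee of synchronous execution at a constant fraction of asynchronous throughput.

## 1 Introduction

A barrier in an iterative learning algorithm has to prevent workers from drifting apart without making them wait more than necessary. Bulk Synchronous Parallel (BSP) [2] and Stale Synchronous Parallel (SSP) [3] prevent drift by tracking every worker, and one straggler can stop them. Asynchronous Parallel (ASP) [4] never waits and gives no control over drift.

Wang, Catterall and Mortier [1] proposed PSP, in which a worker decides whether to proceed from the step counters of a few random peers. Their simulations suggest that very small samples give most of the benefit of global knowledge, and they argue that sampling is robust to heavy-tailed stragglers. Their analysis takes a lag distribution as given, treats workers as independent, and does not bound running time.

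This leaves open the question behind the proposal: *how much slower must a sampled barrier be than the best coordinator that keeps the workers similarly close?* We answer it without any model of the computation times. Our contributions are as follows.

- We introduce the **witness barrier**. It reads only step counters, uses no clock, and does not know $n$. With $p+1$ samples per step it enforces a lag tail $O(x^{-p})$ on every input (Theorem 1).

- We prove that it is $O(\log\log n)$-competitive with a clairvoyant central scheduler on every input (Theorem 2). The theorem also covers every rule that waits for all but $f\ge1$ members of a sample of fixed size.

- We prove a matching $\Omega(\log\log n)$ lower bound for barrier functions of constant sample size (Theorem 3). BSP, SSP and their sampled versions lose a factor $\Omega(n^{1/(p+1)}/\log n)$ (Proposition 1).

- For i.i.d. times we determine, up to constants, the best time per step of any scheduler with lag tail $O(x^{-p})$. Sampling attains it (Theorem 4). For $p>1$, SGD retains the BSP regret bound up to a constant (Theorem 5).

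## 2 Background

Table 1 compares the methods. Mean lag is defined in Section 3.1.

| Barrier | Peers inspected per step | Mean lag, any input | Time per step, Pareto index $\alpha\ge3$ |
|---|---|---|---|
| BSP, SSP | $n$ | $O(1)$ | $\Theta(n^{1/\alpha})$ |
| ASP | $0$ | unbounded | $\Theta(1)$ |
| pBSP | $O(1)$ | $O(1)$ | $\Omega(n^{1/\alpha}/\log n)$ |
| Witness, $p=2$ | at most $3$ on average | $O(1)$ | $\Theta(1)$ |

*Table 1: Barrier control methods with constant staleness and sample size.*

**Sampled barriers.** In pSSP [1], a worker starts step $k+s+1$ when all its sampled peers have finished step $k$. The case $s=0$ is pBSP. We hold the sample fixed while the worker waits, so its size is the actual number of peers inspected. Thresholds on the sample are suggested in [1, Section 3.2] but not analysed. Synchronisation with random partners was studied earlier for parallel simulation, under stochastic timing models [8, 9].

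**Backup workers.** Waiting for all but a few workers is a familiar remedy for stragglers [5]. Hop [6] applies it on a fixed communication graph. There the iteration gap can become unbounded, and token queues are added to limit it. We show that fresh samples limit the gap by themselves. Optimal time complexities for SGD, such as [7], assume a central server and so do not measure the cost of removing one.

**Fork-join networks.** The closest throughput results concern networks in which each node waits for all its neighbours. For i.i.d. regularly varying times of index $\alpha$, Zeng, Tan and Xia [10] show that throughput stays bounded away from zero only if the network's scaling dimension is at most $\alpha-1$. This forces polynomial diameter, and hence allows polynomial lag. Our barriers combine constant throughput with constant mean lag, and our main theorem needs no distributional assumption.

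**Borrowed ideas.** The stopping rule of the witness barrier is the known Bernoulli factory for $u\mapsto u^{1/p}$ (see [13]). The doubly exponential budgets in Theorem 2 follow the layered induction used for balanced allocations [12]. The critical index $\alpha=p+1$ that comes out of Theorem 4 has a deterministic counterpart in the travelling-wave criterion of Alfaro and Coville [11].

## 3 System Model

There are $n\ge16$ workers, each performing steps $1,\dots,K$ in order. An **input** is an arbitrary array of durations $X_{i,k}\ge0$, fixed independently of the barrier's random choices. A **schedule** gives start and finish times with

$$S_i(k)\ge T_i(k-1),\qquad T_i(k)=S_i(k)+X_{i,k},$$

where $T_i(k)=0$ for $k\le0$. Its **makespan** is $M=\max_iT_i(K)$. We write $F(\ell)=\min_iS_i(\ell)$ for the first time that anyone starts step $\ell$, and $T_{[m]}(k)$ for the $m$-th largest of the $T_j(k)$.

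A worker's **counter** is its number of finished steps. A worker can sample peers uniformly with replacement and watch their counters. Message latency is ignored.

### 3.1 Problem Formulation

Fix an exponent $p>0$. A **scheduler** is any map, possibly randomised, from inputs to schedules. Let $I,J$ be independent uniform workers.

**Definition 1.** A scheduler is **$D$-coherent** if, for every input and all $k,x\ge1$ with $k+x\le K$,

$$\mathbb P\big(S_I(k+x)<T_J(k)\big)\le (D/x)^p .$$

We call the sum of these probabilities over $x$ the **mean lag**. For $p>1$ it is bounded independently of $n$ and $K$.

**Definition 2.** For an integer $H\ge0$, a schedule is **$(H,D)$-balanced at $\ell$** if

$$\#\{j:T_j(\ell-H-x)>F(\ell)\}\le n(D/x)^p\qquad\text{for all integers }x\ge1 .$$

Let $\mathrm{OPT}_{H,D}$ be the least makespan of a schedule that is $(H,D)$-balanced at every step.

Balance limits the fraction of workers that are more than $H+x$ steps behind the leader. SSP with staleness $s$ is $(s,0)$-balanced. A scheduler whose schedules are always balanced is $2\max(H,D)$-coherent. The benchmark $\mathrm{OPT}_{H,D}$ knows the whole input and pays nothing for coordination.

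### 3.2 The Witness Barrier

Let $p\ge1$. After finishing step $k$, a worker runs Algorithm 1.

> **Algorithm 1: `barrier` function with witnesses**
>
> 1. Sample a peer, the *anchor*.
> 2. For $l=1,2,\dots$:
>    - Sample a peer, the $l$-th *witness*.
>    - Wait until the anchor or this witness has finished step $k$.
>    - If the anchor has finished, pass. Otherwise pass with probability $1/(pl)$.

Each witness that finishes first is evidence that the anchor is an exceptional straggler. For $p=1$, the worker simply waits for the faster of two peers.

We also consider the **threshold barrier** with integer parameters $1\le f<\beta$. It samples $\beta$ peers and passes when at most $f$ of the samples have not finished step $k$.

## 4 Analysis of Lag and Running Time

### 4.1 Formal Definition of Barrier Control Methods

Put $f=1/p$. A **barrier of order $p$** is one whose schedule satisfies $S_i(1)=0$ and

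$$S_i(k+1)=\max\{T_i(k),\,T_{[R_{i,k}]}(k)\},\tag{1}$$

where the ranks $R_{i,k}\in\{1,\dots,n\}$ are i.i.d., their law does not depend on the input, and for some $\kappa\ge1$,

$$(m/n)^{1+f}\le\mathbb P(R_{i,k}\le m)\le\kappa\,(m/n)^{1+f}\qquad(1\le m\le n).\tag{2}$$

Constants $c,C>0$ depend only on $p$ and $\kappa$, and may change from line to line.

**Lemma 1.** *The witness barrier has order $p$ with $\kappa=1$, and draws at most $p+1$ samples per step in expectation on every input. The threshold barrier has order $1/f$ with $\kappa=\binom{\beta}{f+1}$.*

*Proof.* Rank the workers by decreasing $T_j(k)$, breaking ties by index. This ranking depends only on earlier samples, so the new samples have independent uniform ranks given the past. Put $u=m/n$.

For the threshold barrier, $\mathbb P(R\le m)=\mathbb P(\mathrm{Bin}(\beta,u)\ge f+1)$, which gives (2).

For the witness barrier, toss the coins in advance and let $N$ be the index of the first success. Then $\mathbb P(N>l)=\prod_{j\le l}(1-f/j)$, so the binomial series gives

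$$\sum_{l\ge0}\mathbb P(N>l)(1-u)^l=u^{f-1}.\tag{3}$$

The worker is released when the anchor, or all of the first $N$ witnesses, have finished. Thus $R\le m$ exactly when the anchor and at least one of those witnesses have rank at most $m$. By (3), this has probability $u\cdot u^f$.

If the anchor has rank $m$, sampling stops at or before the first witness of rank at most $m$. So (3) also bounds the expected number of witnesses. Its average over $m$ is at most $\int_0^1u^{f-1}du=p$. ∎

### 4.2 General Proof Framework

The lower bound in (2) makes delay spread. If a fraction $u$ of the workers stalls, the rest stop after about $u^{-f}$ steps. This gives the lag profile.

The upper bound in (2) says that delay spreads no faster than the profile requires. We exploit it through an elementary inequality:

$$T_{[R]}(k)\le\max_{j\notin E}T_j(k)\qquad\text{whenever }|E|<R.\tag{4}$$

At each barrier, the analysis may therefore exempt any $R-1$ workers. The makespan is then at most the total duration of a chain of steps that avoids the exemptions. We choose the exemptions so that, at any instant, the benchmark is executing few steps of any such chain. The difficulty is that one choice must serve all instants.

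### 4.3 Lag under a Sampled Barrier

#### Theorem 1: Lag on every input

*A barrier of order $p$ is $C$-coherent. Moreover, there is $H_0\le C\log\log n$ such that, for every input, step $\ell$ and $D>0$, its schedule is $(H_0,D)$-balanced at $\ell$ with probability at least $1-Ce^{-cD}-Cn^{-2}$.*

#### Proof

Fix $k$ and $m$, and put $a=m/n$. Let $A_0$ be the $m$ workers that finish step $k$ last, and define

$$A_{l+1}=A_l\cup\{i:R_{i,k+l}\le|A_l|\}.$$

By (1) and induction, $S_i(k+l)\ge T_{[m]}(k)$ for all $l\ge1$ and $i\in A_l$. The ranks used here are independent of $A_0$.

**Reaching half the workers.** Let $z\ge4$. Use phases $j=0,1,\dots$ of $\lceil z2^{-jf/2}a^{-f}\rceil$ steps. Phase $j$ is to raise the size of the set from at least $2^jm$ to at least $2^{j+1}m$, or above $n/2$.

Until it succeeds, each step offers at least $n/2$ independent trials, each with success probability at least $(2^ja)^{1+f}$. The corresponding binomial variable has mean at least $z2^jm/2$. By the Chernoff bound, the phase fails with probability at most $\exp(-z2^jm/16)$. At most $1+\log_2(1/a)\le Ca^{-f}$ phases are needed. Hence

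$$\mathbb P(|A_l|\le n/2)\le Ce^{-zm/16}\qquad\text{for }l\ge Cza^{-f}.\tag{5}$$

**Reaching the rest.** Suppose the fraction outside the set is at most $q\le1/2$. Each outside worker independently stays outside with probability at most

$$1-(1-q)^{1+f}\le\min\{1-2^{-1-f},\,(1+f)q\}.\tag{6}$$

While $q\ge n^{-1/8}$, Hoeffding's inequality lets us replace $q$ after one step by $q\min\{1-2^{-2-f},2(1+f)q\}$, with failure probability $e^{-c\sqrt n}$. After $O(\log\log n)$ steps, $q<n^{-1/8}$. After 32 more steps, the expected number outside is at most $Cn^{-3}$. So $H_0=O(\log\log n)$ steps take the set from a majority to everyone, except with probability $Cn^{-3}$.

**Coherence.** Apply (5) to the first half of $x$ steps and (6) to the second half. This gives

$$\mathbb E(1-|A_x|/n)\le C\exp(-cxa^f),$$

a bound that is trivial when $xa^f$ is bounded. The rank of $J$ is uniform, so

$$\mathbb P\big(S_I(k+x)<T_J(k)\big)\le C\int_0^1e^{-cxu^f}du\le Cx^{-p}.$$

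**Balance.** We may assume that $D$ is large. If balance fails at $\ell$ with a count of $m$, then $T_{[m]}(k_m)>F(\ell)$ for $k_m=\ell-H_0-\lceil D(n/m)^f\rceil$. The set started from $(k_m,m)$ has therefore not reached everyone by step $\ell$. This has probability at most $Ce^{-cDm}+Cn^{-3}$. Sum over $m$. ∎

Only the lower bound in (2) was used, so Theorem 1 also holds for pBSP.

### 4.4 Running Time on Every Input

A barrier has **period $b$** if it is applied once every $b$ steps, treating each block of steps as one. This multiplies the lag parameters in Theorem 1 by $O(b)$.

#### Theorem 2: Sampling against a clairvoyant scheduler

*There is a constant $D_0>0$ with the following property. Let $H\ge0$, $D>0$ and $b=\lceil D/D_0\rceil$. On every input, a barrier of order $p$ and period $b$ satisfies*

$$\mathbb E M\le C\,(H/b+\log\log n)\,\mathrm{OPT}_{H,D}.$$

The ratio is thus $O(\log\log n)$ even if the benchmark is given the additive allowance $H=O(b\log\log n)$ that appears in the barrier's own guarantee.

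#### Proof

**Reduction to period one.** Take an $(H,D)$-balanced schedule. Merge each block of $b$ steps into one step that starts when the block started and runs without idling. The merged step finishes no later than the block did. Definition 2, applied at step $(\ell-1)b+1$ with $xb$ in place of $x$, shows that the merged schedule is $(\lceil H/b\rceil+1,D/b)$-balanced at $\ell$.

We may therefore assume $b=1$ and $D=D_0$. Fix a balanced schedule and mark its quantities with a star. Define

$$u_h=(D2^{-h})^p\quad(h\ge0),\qquad \varphi=\min(f,1),\qquad \gamma_r=(1+\varphi/2)^{r-1}\quad(r\ge1).$$

We take $D$ small enough that $u_0\le1/2$. Note that $2^hu_h^f=D$.

**Windows.** A *node of height $h$* is a pair of integers $\nu=(h,a)$ with $h\ge0$, $a\ge2$ and $2^ha+H\le K$. Its *window* and *late set* are

$$W_\nu=\{k:\ 2^{h+1}(\lfloor a/2\rfloor-1)<k\le2^h(a-1)\},$$

$$L_\nu=\{j:\ T^*_j(2^h(a-1))>F^*(2^ha+H)\}.$$

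We have $|W_\nu|\le2^{h+1}$, and balance gives $|L_\nu|\le nu_h$. Each step lies in at most two windows of each height.

If $a\ge4$, the *parent* of $\nu$ is $(h+1,\lfloor a/2\rfloor)$, and its window ends just before $W_\nu$ begins. If $a\in\{2,3\}$, then $\nu$ is a root and its window begins at step 1.

For $2\le e\le K-H$, the *chain of $e$* consists of $(0,e)$ and its ancestors. Their windows partition $\{1,\dots,e-1\}$. Every node in the chain has $2^ha\le e$, so for such a node,

$$k\in W_\nu\ \text{ and }\ T^*_j(k)>F^*(e+H)\quad\Longrightarrow\quad j\in L_\nu.\tag{7}$$

**Loads and exempt sets.** During its window, each node $\nu$ assigns an integer *load* $N^\nu_j(k)$ to every worker. A root starts with zero loads. Any other node starts with the loads produced by its parent's last update. Put $C_0=8/(1-2^{-p})$. At each step $k<K$ we perform three operations.

1. For every $\nu=(h,a)$ with $k\in W_\nu$, form the sets
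$$A^\nu_r=\{j:N^\nu_j(k)+\mathbf 1[j\in L_\nu]\ge r\},\qquad r\ge1,$$
and test the budgets
$$|A_r^\nu|\le 2^{2-r}nu_h^{\gamma_r}.\tag{8}$$
If one fails, *reset* $\nu$: set all its loads to zero and recompute the sets. Now (8) holds, since $A_1^\nu=L_\nu$ and the other sets are empty.

2. For each worker $i$, let $E_{i,k}$ be the union of all these sets $A^\nu_r$ for which $C_0nu_h^{\gamma_r}<R_{i,k}$.

3. Update the loads by
$$N^\nu_i(k+1)=\max\Big\{N^\nu_i(k),\ \max_{j\notin E_{i,k}}\big(N^\nu_j(k)+\mathbf 1[j\in L_\nu]\big)\Big\}.\tag{9}$$

For fixed $r$, the numbers $u_h^{\gamma_r}$ decrease geometrically in $h$ with ratio at most $2^{-p}$. Hence (8) gives

$$|E_{i,k}|<\sum_{r\ge1}\frac{2\cdot2^{2-r}R_{i,k}}{C_0(1-2^{-p})}=R_{i,k}.\tag{10}$$

Since $u_h\le1/2$, the right side of (8) is below 1 for all $r>r_{\max}$, where $r_{\max}\le C\log\log n$. By (9), no load ever exceeds $r_{\max}$.

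**Lemma 2.** *If $D$ is a sufficiently small constant, the expected number of resets along any fixed chain is at most $C$.*

*Proof.* Fix a node $\nu$ of height $h$. If $nu_h<1$, its late set and those of its ancestors are empty, so it is never reset. Assume $nu_h\ge1$.

Suppose that the load of $i$ rises from below $r$ to at least $r$ at step $k$, in a node of height $h'$. Then that node's set $A_r$ was not exempted, so

$$R_{i,k}\le C_0nu_{h'}^{\gamma_r}.\tag{11}$$

Let $B_r$ be the set of workers for which (11) holds at some step in the window of $\nu$ or of an ancestor, with $h'$ the height of that window. Membership of $i$ depends only on its own ranks, so it is independent across workers. By (2),

$$\mathbb P(i\in B_r)\le\sum_{h'\ge h}2^{h'+1}\kappa\,(C_0u_{h'}^{\gamma_r})^{1+f}\le C_1D\,u_h^{(1+f)\gamma_r-f}.\tag{12}$$

Here we used $2^{h'}u_{h'}^f=D$ and $(1+f)\gamma_r-f\ge1$. The constant $C_1$ does not depend on $D$ or $r$.

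Throughout $W_\nu$ we have $A_1^\nu\subseteq B_1\cup L_\nu$, and $A_r^\nu\subseteq B_r\cup(B_{r-1}\cap L_\nu)$ for $r\ge2$. A reset therefore requires one of the following events:

$$|B_1|>nu_h,\qquad\text{or}\qquad |B_r|+|B_{r-1}\cap L_\nu|>2^{2-r}nu_h^{\gamma_r}\ \text{ for some }r\ge2.\tag{13}$$

With $m=\lceil nu_h\rceil$, the first event has probability at most

$$\binom nm(C_1Du_h)^m\le(3C_1D)^m\le4^{-nu_h}.$$

For the others, $L_\nu$ is deterministic, so (12) and Markov's inequality give the bound

$$2^{r-2}C_1D\Big(u_h^{f(\gamma_r-1)}+u_h^{1+f(\gamma_{r-1}-1)-\varphi\gamma_{r-1}/2}\Big).$$

The first exponent is at least $\varphi(\gamma_r-\gamma_{r-1})=\varphi^2\gamma_{r-1}/2$. The second is at least $\varphi\gamma_{r-1}/2$. Summing over $r\ge2$ and using $u_h\le1/2$, we find that (13) has probability at most

$$q_h=4^{-nu_h}+C_2D\,u_h^{\varphi^2/2},$$

where $C_2$ does not depend on $D$. For small $D$ we have $q_h\le1/2$.

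Whether a reset occurs at step $k$ depends only on ranks from earlier steps. After it, all loads of $\nu$ are zero. A further reset of $\nu$ thus requires (13) for sets $B_r$ built only from steps $k,k+1,\dots$ of its window. This has conditional probability at most $q_h$. The expected number of resets of $\nu$ is therefore at most $q_h/(1-q_h)\le2q_h$.

A chain has at most one node of each height. Since $u_h$ is geometric, $\sum_{h:\,nu_h\ge1}q_h\le C$. ∎

**Charging the benchmark.** We return to the theorem. By (1), (4) and (10), there is a path $i_1,\dots,i_K$ such that, for each $k<K$, either $i_k=i_{k+1}$ or $i_k\notin E_{i_{k+1},k}$, and

$$M\le\sum_kX_{i_k,k}=\int_0^{M^*}\#\{k:\ S^*_{i_k}(k)\le t<T^*_{i_k}(k)\}\,dt.\tag{14}$$

Fix $t$, and call the steps counted in the integrand *active*. Let $\ell$ be the largest step with $F^*(\ell)\le t$. If there is none, no step is active. Put $e=\ell-H$, which is deterministic. Every active step is at most $\ell$, so at most $H+1$ of them are at least $e$.

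Now consider the active steps below $e$. They belong to distinct workers, because a worker executes one step at a time. Between two consecutive active steps, the path must therefore leave the worker $j$ of the earlier one. Say $i_k=j\ne i_{k+1}$.

We have $T_j^*(k)>t\ge F^*(e+H)$. By (7), $j\in L_\nu$ for the node $\nu$ in the chain of $e$ whose window contains $k$. Also $j\notin E_{i_{k+1},k}$. By (9), the load along the path rises by at least one at this step.

Along the path and this chain, the load falls only at resets and never exceeds $r_{\max}$. The integrand in (14) is therefore at most

$$H+2+r_{\max}\big(1+\text{number of resets in the chain of }e\big).$$

This bound holds for all such paths at once. By Lemma 2, its expectation is at most $H+C\log\log n$. Integrating over $t$ proves the theorem. ∎

### 4.5 Lower Bounds

We first show that the existing barriers are far from the bound of Theorem 2.

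**Proposition 1.** *On every input, pSSP with staleness $s$ and any non-empty sample satisfies*

$$\mathbb EM\ge\frac{c}{(s+1)\log n}\sum_k\max_jX_{j,k}.$$

*The same holds for SSP, and hence for pBSP and BSP.*

*Proof.* The delay of the worker with the longest step $k$ spreads as a pull rumour, with one round every $s+1$ steps. A pull rumour reaches all $n$ nodes within $O(\log n)$ rounds with probability at least $1/2$ [14]. So for some $g\le C(s+1)\log n$,

$$\mathbb E[F(k+g)-F(k)]\ge\tfrac12\max_jX_{j,k},$$

where $F(k)=M$ for $k>K$. The left sides sum to at most $g\,\mathbb EM$. SSP waits at least as long as pSSP. ∎

For $D\le1$, take $K=\lfloor(nD^p)^{1/(p+1)}\rfloor$. Let $X_{k,k}=1$ and let all other durations be zero. The schedule that never waits is $(0,D)$-balanced and has makespan 1. For fixed $s$ and $D$, the barriers of Proposition 1 take time $\Omega(n^{1/(p+1)}/\log n)$.

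We next consider arbitrary barrier functions in the sense of [1], that is, Boolean functions of sampled counters. In a **sampling barrier of width $\beta$**, each pair $(i,k)$ independently receives a sequence of uniform peers and an independent random predicate $\phi_{i,k}$ of their counters. The law of the predicate may depend on $n$ and $k$. Worker $i$ starts step $k$ as soon as it has finished step $k-1$ and $\phi_{i,k}$ holds. We require that:

- increasing a counter never makes the predicate false;
- the predicate holds when all counters are at least $k-1$;
- if it fails when all counters equal some value $y$, then it fails whenever the first $\beta$ counters are at most $y$.

The last condition is automatic for a monotone predicate that reads only $\beta$ peers. The witness barrier has width 2.

#### Theorem 3: The factor log log n is necessary

*Fix $p$, $\beta$, $D'$ and $0<D\le1$. For large $n$ there is an input with $\mathrm{OPT}_{0,D}=1$ on which every $D'$-coherent sampling barrier of width $\beta$ satisfies, with probability $1-o(1)$,*

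$$M\ge r:=\Big\lfloor\frac{\log\log n}{2\log(\beta+1)}\Big\rfloor .$$

#### Proof

**Coherence forces blocking.** Let $g=\lceil9^{1/p}D'\rceil$. Call a worker *cautious after $k$* if one of its predicates for steps $k+1,\dots,k+g$ fails when all counters equal $k-1$. The probability of this event does not depend on the worker or the input.

Consider the input in which $\lfloor n/2\rfloor$ workers take time 1 for step $k$ and all other durations are zero. At time zero, all counters reach at least $k-1$. Each of the other $\lceil n/2\rceil$ workers starts step $k+g$ at time zero unless it is cautious. Thus

$$\tfrac29\,\mathbb P(\text{not cautious})\le(D'/g)^p\le\tfrac19 .$$

So a worker is cautious after $k$ with probability at least $1/2$.

**The input.** Put $\rho=r^{-1}(D/(rg))^p$ and $k_l=1+(l-1)g$, and let $K=k_r$. Choose disjoint groups $V_1,\dots,V_r$ of $\lfloor\rho n\rfloor$ workers each. Members of $V_l$ take time 1 for step $k_l$. All other durations are zero.

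The schedule that never waits has makespan 1. In Definition 2, its count is zero for $x\ge K$, and at most $r\rho n\le n(D/x)^p$ for $x<K$. Hence $\mathrm{OPT}_{0,D}=1$.

**The barrier serialises the groups.** Let $A_1=V_1$. Let $A_{l+1}$ consist of the members of $V_{l+1}$ that are cautious after $k_l$ and whose first $\beta$ peers, at the first step that makes them cautious, all lie in $A_l$.

We claim that members of $A_l$ finish step $k_l$ no earlier than time $l$. This is clear for $l=1$. If it holds for $l$, the width condition blocks every member of $A_{l+1}$ until time $l$, before it starts its long step. This proves the claim.

Put $a_l=|A_l|/n$. Given $A_l$, the members of $V_{l+1}$ enter $A_{l+1}$ independently with probability at least $a_l^\beta/2$. We have

$$(\beta+1)^r\log(8/\rho)\le\sqrt{\log n}\,\log(8/\rho)=o(\log n).$$

Induction with the Chernoff bound now gives $a_{l+1}\ge(\rho/8)a_l^\beta\ge(\rho/8)^{(\beta+1)^l}=n^{-o(1)}$, with failure probability $\exp(-n^{1-o(1)})$ at each stage. So $A_r$ is non-empty with probability $1-o(1)$. ∎

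### 4.6 Running Time under Independent Stragglers

For i.i.d. durations the factor $\log\log n$ disappears, and the comparison extends to all coherent schedulers.

#### Theorem 4: Optimal time per step

*Let the durations be independent copies of $X$, with $0<\mathbb EX<\infty$. Let $\mu(N)$ be the expected maximum of $N$ copies, and put*

$$v=\max_{1\le N\le n^{1+1/p}}\ \frac{\mu(N)}{N^{1/(p+1)}} .$$

*(a) Every barrier of order $p$ has $\limsup_{K\to\infty}\mathbb EM/K\le Cv$.*

*(b) Every $D$-coherent scheduler with $D\ge1$, even a clairvoyant one, has $\liminf_{K\to\infty}\mathbb EM/K\ge cv/D$.*

In particular, $v\le(\mathbb EX^{p+1})^{1/(p+1)}$ for every $n$. For Pareto times of index $\alpha>1$, the time per step is $\Theta(1)$ if $\alpha\ge p+1$, and $\Theta(n^{(p+1-\alpha)/(p\alpha)})$ otherwise.

#### Proof

Put $Y=n^{1/p}$. Both parts use the implication

$$\mu(N)\le s\quad\Longrightarrow\quad\mathbb E[X;X>2s]\le2s/N.\tag{15}$$

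To see it, restrict the maximum to the $N$ disjoint events that a given copy exceeds $2s$ and the others do not. By Markov's inequality, the others are all at most $2s$ with probability at least $1/2$.

**Part (a): truncation.** Scale so that $v=1$. Taking $N=\lfloor y^{p+1}\rfloor$ in (15) gives

$$\mathbb E[X;X>2y]\le4y^{-p}\qquad(1\le y\le Y).\tag{16}$$

Replace durations above $2Y$ by zero. The recursion (1) is monotone and commutes with adding a constant to all times. So the makespan falls by at most the sum of the removed durations, whose mean is at most $4K$. After truncation, (16) holds for all $y\ge1$.

Let $\varepsilon$ be a small constant and measure time in units of $\Lambda=\varepsilon^{-p-1}$. The new durations satisfy $X'\le\varepsilon Y$.

**Independent comparison processes.** Let $z(m)=\varepsilon(n/m)^{1/p}$. Define $Z_i(1)=X'_{i,1}-1$ and

$$Z_i(k+1)=\max\{Z_i(k),z(R_{i,k})\}+X'_{i,k+1}-1 .$$

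These processes are independent across workers and fall by at most 1 per step. Call step $k$ *good* if, for every $m$, the $m$-th largest $Z_i(k)$ is at most $z(m)$. By (1) and induction, $T_i(k)\le k+Z_i(k)$ whenever all steps before $k$ are good.

**Lemma 3.** *For all $k$ and $s>0$, $\mathbb P(Z_i(k)>s)\le C\varepsilon^{p+1}s^{-p}$, with $C$ independent of $\varepsilon$.*

*Proof.* Set $z_0=0$ and $z_l=z(R_{i,l})$. Unrolling the recursion gives

$$Z_i(k)\le\max_{0\le l<k}\Big(z_l-\frac{k-l}2\Big)+\max_{0\le l<k}\sum_{j=l+1}^k\Big(X'_{i,j}-\frac12\Big).$$

By (2), the first maximum exceeds $s$ with probability at most

$$\sum_{a\ge1}\kappa\Big(\frac{\varepsilon}{s+a/2}\Big)^{p+1}\le C\varepsilon^{p+1}s^{-p}.$$

For the second, let $\xi=\lfloor4X'\rfloor$, so that $X'-1/2\le(\xi-1)/4$. For $\Lambda\ge32$, (16) gives $\mathbb E\xi\le1/2$ and $\mathbb E[\xi;\xi>s]\le16\Lambda^{-1}s^{-p}$.

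We use the discrete Pollaczek–Khinchine formula (see [15, Chapter XII]). If $\xi\ge0$ is integer-valued with mean below 1, the supremum of the walk with increments $\xi-1$ is the sum of a terminating i.i.d. sequence of ladder heights. Their defective law gives mass $\mathbb P(\xi>j)$ to each $j\ge0$, for a total mass of $\mathbb E\xi$.

If there are $g$ ladder heights and their sum exceeds $s$, one of them exceeds $s/g$. So the supremum exceeds $s$ with probability at most

$$\sum_{g\ge1}g\,2^{1-g}\,\mathbb E[\xi;\xi>s/g]\le C\Lambda^{-1}s^{-p}.$$

Combining the two bounds proves the lemma. ∎

**Renewal.** Let $K_0=\lceil\varepsilon Y\rceil$. Suppose that $m$ of the processes exceed $z(m)$ at some step $k\le K_0$. Then they all exceed $z(m)/2$ at the first multiple of $\lceil z(m)/2\rceil$ that is at least $k$. At most $5m^{1/p}$ multiples can arise in this way. At each one, Lemma 3 and independence bound the probability by $\binom nm(C\varepsilon m/n)^m\le(3C\varepsilon)^m$.

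Fix $\varepsilon$ so small that $\sum_m5m^{1/p}(3C\varepsilon)^m\le1/2$. Then all of the first $K_0$ steps are good with probability at least $1/2$.

Let $\tau$ be the first step that is not good, or $K_0$ if that comes earlier. Then $\mathbb E\tau\ge K_0/2$, and

$$\max_iT_i(\tau)\le(\tau-1)+z(1)+\varepsilon Y\le3K_0 .$$

Impose a full barrier after step $\tau$ and restart the construction. By monotonicity this can only delay the schedule. The cycles are i.i.d., so the elementary renewal theorem bounds the time per step by 6. In the original units, including the removed durations, the bound is $6\Lambda+4$. This proves (a).

**Part (b): advance of the median.** Let $\lambda=\liminf\mathbb EM/K$, which we may assume finite, and let $Q(k)=T_{[\lceil n/2\rceil]}(k)$. For $1\le m\le n/4$ put

$$x=\lceil D(8n/m)^{1/p}\rceil,\qquad y=\lceil(n/m)^{1/p}\rceil,\qquad k'=k+x+y-1 .$$

Condition on the input and consider two events:

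- at least $m$ workers start step $k+x$ before time $Q(k)$;
- $Q(k'+x)<T_{[m]}(k')$.

Each forces the inequality inside the probability in Definition 1 for a fraction at least $m/(2n)$ of the pairs of workers. So each has probability at most $1/4$.

Take each worker's longest duration among steps $k+x,\dots,k'$, and let $U$ be the $(2m-1)$-th largest of these $n$ values. If neither event occurs, then $Q(k'+x)\ge T_{[m]}(k')\ge Q(k)+U$. Since $Q$ is non-decreasing, $\mathbb E[Q(k+2x+y)-Q(k)]\ge\mathbb EU/2$. Summing over consecutive blocks gives

$$\mathbb EU\le\Gamma(n/m)^{1/p},\qquad\text{where }\Gamma=CD\lambda.\tag{17}$$

**Recovering the tail of $X$.** For $m=1$, (17) and (15) give $\mathbb E[X;X>2\Gamma Y]\le2\Gamma/n$.

For general $m$, let $s_m=4\Gamma(n/m)^{1/p}$, so that $\mathbb P(U>s_m)\le1/4$. Let $q$ be the probability that the maximum of $y$ copies exceeds $s_m$. A binomial variable whose mean is at least an integer $j$ is at least $j$ with probability at least $1/2$. Hence $q<2m/n\le1/2$, and

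$$\mathbb P(X>s_m)\le2q/y\le4(4\Gamma/s_m)^{p+1}.$$

Consecutive values $s_m$ have bounded ratio, and the smallest is at most $C\Gamma$. So $\mathbb P(X>s)\le(C\Gamma/s)^{p+1}$ for all $0<s\le4\Gamma Y$.

For $N\le n^{1+1/p}$, put $w=\Gamma N^{1/(p+1)}$. Then

$$\mu(N)\le w+N\int_{w}^\infty(C\Gamma/s)^{p+1}ds+2\Gamma N/n\le C\Gamma N^{1/(p+1)} .$$

Thus $v\le CD\lambda$, which proves (b). ∎

## 5 Analysis of Convergence

Coherence gives an SGD guarantee by the standard comparison of a noisy sequence with an ideal one [3, 1].

Step $(i,k)$ has a convex $G$-Lipschitz loss $g_{i,k}$ on $\mathbb R^d$. The losses may differ arbitrarily between workers. At time $S_i(k)$, the worker reads the model $\tilde{\mathbf x}_{i,k}$, which is $\mathbf x_0$ plus all completed updates. At time $T_i(k)$ it adds $-\eta\mathbf d_{i,k}/n$, where $\mathbf d_{i,k}\in\partial g_{i,k}(\tilde{\mathbf x}_{i,k})$.

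#### Theorem 5: SGD under a sampled barrier

*Let all durations be positive, let $\|\mathbf x_0-\mathbf x^\star\|\le\Delta$, and let the scheduler be $D$-coherent. Put $\Psi=3+4\sum_{x\le K}(D/x)^p$ and $\eta=\Delta/(G\sqrt{\Psi K})$. Then*

$$\frac1{nK}\,\mathbb E\sum_{i,k}\big(g_{i,k}(\tilde{\mathbf x}_{i,k})-g_{i,k}(\mathbf x^\star)\big)\le G\Delta\sqrt{\Psi/K}.$$

*For the witness barrier with fixed $p>1$, this is the BSP bound $G\Delta/\sqrt K$ up to a constant.*

#### Proof

Let $\bar{\mathbf d}_k=n^{-1}\sum_i\mathbf d_{i,k}$ and $\mathbf x_k=\mathbf x_{k-1}-\eta\bar{\mathbf d}_k$. Telescoping $\|\mathbf x_k-\mathbf x^\star\|^2$ gives

$$\sum_k\langle\bar{\mathbf d}_k,\mathbf x_{k-1}-\mathbf x^\star\rangle\le\frac{\Delta^2}{2\eta}+\frac{\eta G^2K}2 .$$

The difference $\tilde{\mathbf x}_{i,k}-\mathbf x_{k-1}$ consists of missing and extra updates, each of norm at most $\eta G/n$. A missing update $(j,k-x)$ requires $S_i(k)<T_j(k-x)$. An extra update $(j,k+x)$ with $x\ge1$ requires $S_j(k+x)<T_i(k)$. At most $n$ extra updates come from step $k$ itself. Coherence therefore gives

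$$\mathbb E\|\tilde{\mathbf x}_{I,k}-\mathbf x_{k-1}\|\le\eta G(\Psi-1)/2 .$$

By convexity, the expected average regret is at most $\Delta^2/(2\eta K)+\eta G^2\Psi/2$. Substitute $\eta$. ∎

## 6 Discussion

### 6.1 Discussion of the Bounds

Theorem 2 compares similar lag guarantees, which are not identical. The benchmark is balanced at every step with certainty. The sampled barrier is balanced at each given step with probability close to one, with a larger constant and an additive $O(\log\log n)$ term. Its coherence, which is all that SGD needs, has no such term.

The durations in Theorems 1 and 2 may be heterogeneous, correlated and time-varying, but may not react to the samples. We do not model churn or permanent failure. Theorem 3 concerns monotone functions of sampled counters, and does not cover protocols that aggregate global state through richer messages.

### 6.2 Witness Barrier vs. pSSP

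If a small fraction $u$ of the workers is late, pSSP blocks a worker with probability proportional to $u$. Blocked workers become late themselves, so delay grows exponentially and one straggler stops everyone within $O(\log n)$ steps. The witness barrier blocks with probability $u^{1+1/p}$. A large late group still stops the system quickly, but an isolated straggler is tolerated for about $n^{1/p}$ steps.

### 6.3 Witness Barrier vs. ASP

ASP takes time $\mathbb EX$ per step in the long run for any distribution with finite mean. Theorem 4 shows when a lag tail $O(x^{-p})$ can be added at a cost bounded in $n$: this is possible exactly when $\mu(N)=O(N^{1/(p+1)})$. The condition is the same for a clairvoyant coordinator as for Algorithm 1.

## 7 Conclusion

For polynomial lag profiles, replacing global knowledge by a constant number of sampled counters costs a factor $\Theta(\log\log n)$ in worst-case running time, and a constant factor for i.i.d. computation times. The sampling primitive of PSP is therefore nearly as powerful as central control. To obtain that power, a worker must sometimes pass the barrier while a sampled peer is still late.
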